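\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}


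\begin{document}

\title[A short proof of the complex Berry-Ess\'een bound]{A short proof of the Berry-Ess\'een bound for complex Wiener-It\^o integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60F05; 60G15; 60H05}
\keywords{Berry-Ess\'een bound, complex Wiener-It\^o integral, Fourth Moment Theorem, characteristic function}

\begin{abstract}
For a complex Wiener-It\^o integral of order $p+q\geq2$ with non-degenerate covariance, Chen, Chen and Liu bounded the Wasserstein distance to the Gaussian law of the same covariance from above and below, by moments and by kernel contractions. We give a short proof with explicit constants. The lower bound comes from a first-order differential equation, which shows that one value of the characteristic function of a real chaos variable controls its third and fourth cumulants. We amend two details of the original lower bound and show by examples that it fails otherwise: the constant depends on $p+q$, and the third-order contraction sums carry binomial weights, which matter only when $p=q\geq 2$.
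\end{abstract}

\maketitle

\section{Introduction}

Complex multiple Wiener-It\^o integrals go back to It\^o \cite{ito}. They occur, for instance, in drift estimation for the complex Ornstein-Uhlenbeck process \cite{chw17}. The Fourth Moment Theorem of Nualart and Peccati \cite{NuP05} was carried over to them in \cite{Camp15,chw17,cl17}. For an integral $F=I_{p,q}(f)$, the role of the fourth cumulant is played by
\[
\kappa(F)=\E[|F|^4]-2\big(\E[|F|^2]\big)^2-\big|\E[F^2]\big|^2 .
\]
Suppose that $p+q\geq 2$ and that $F$ has non-degenerate covariance, and let $N$ be the centered Gaussian variable with that covariance. The main theorem of Chen, Chen and Liu \cite[Theorem 3.1]{CCL24} gives
\begin{equation}\label{intro}
c_1\max\big\{|\E[F^3]|,\,|\E[F^2\overline F]|,\,\kappa(F)\big\}\leq d_W(F,N)\leq c_2\sqrt{\kappa(F)}
\end{equation}
for the Wasserstein distance $d_W$, and converts both sides into contractions of $f$.

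The difficult part of \eqref{intro} is the lower bound. In \cite{CCL24} it is quoted from Chen \cite{c23}, who extended to vectors the optimal rates of Bierm\'e, Bonami, Nourdin and Peccati \cite{BBNP}; see also \cite{NP15}. That proof uses the multi-dimensional Stein equation, a cumulant expansion, and contraction estimates for iterated $\Gamma$-operators. More recently, Chen, Chen and Liu \cite{CCL26a,CCL26b} showed that the left side of \eqref{intro} is the exact rate along sequences with a non-degenerate Gaussian limit. Their argument combines the iterated $\Gamma$-operators with density estimates. For real scalar variables, Mansanarez, Poly and Swan \cite{MPS} avoid contractions. They build Edgeworth expansions from resolvents of the one-dimensional Ornstein-Uhlenbeck operator, and recover the optimal rate from the expansions of first and second order.

In this paper, we prove \cite[Theorem 3.1]{CCL24}, with the two amendments described in Remark \ref{amend}, from three textbook facts: Gaussian integration by parts, hypercontractivity and the diagram formula. Firstly, for a real variable $X$ of variance $v\leq1$ in the $l$-th chaos, with cumulants $\kappa_3$ and $\kappa_4$, Proposition \ref{key} gives
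\[
\Big|e^{vt^2/2}\,\E[e^{\mi tX}]-1+\frac{\mi\kappa_3}{6}t^3-\frac{\kappa_4}{24}t^4\Big|\leq \frac{9^l}{45}\,\kappa_4t^5,\qquad 0\leq t\leq1 .
\]
This is the main simplification. The expansion in \cite{CCL26a}, for example, is pushed until its remainder is of higher order in the cumulants. Here the remainder is only of order $\kappa_4$, and it is absorbed by fixing a small $t$. Such a remainder is obtained by solving one first-order linear equation, with no Stein equation, iterated $\Gamma$-operator or resolvent estimate. Secondly, we pass from real to complex variables by averaging over the projections $\RE(e^{-\mi\theta}F)$. The same average serves for the upper bound. Thirdly, we compare $\kappa(F)$ with the contractions directly on diagrams, so that neither an exact contraction formula for $\kappa(F)$ nor a case distinction on $(p,q)$ is needed. We do not reprove the sharper upper bound of \cite{CCL26a,CCL26b}.

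Several ingredients are borrowed. Lemma \ref{variance} is the spectral argument of Ledoux \cite{Ledoux} and of Azmoodeh, Campese and Poly \cite{ACP}. The case $Y=1$ of the differential equation \eqref{ode} is the identity used by Nualart and Ortiz-Latorre \cite{NOL}, and trigonometric test functions were used for lower bounds in \cite{BBNP,NP15}. The work closest to Proposition \ref{key} is \cite{MPS}: solving \eqref{ode} amounts to computing the resolvent of the one-dimensional operator on exponentials. Galatan \cite{Galatan} also produces a square of the centered carr\'e du champ by differentiating in a parameter, along a different deformation and in order to compare moments. The upper bound uses the Stein kernel interpolation of Ledoux, Nourdin and Peccati \cite{LNP}, and the use of the top chaos of $F^2$ in Proposition \ref{contraction} comes from \cite{NuP05}.

Section \ref{sec2} fixes the notation and states the three facts. Section \ref{sec3} contains the theorem and its proof. Section \ref{sec4} applies it to the Ornstein-Uhlenbeck statistic of \cite{CCL24}, and Section \ref{sec5} gives the examples behind the two amendments.

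\section{Preliminaries}\label{sec2}

We refer to \cite{ito,janson,NP12} for background. Let $Z$ be a complex isonormal Gaussian process over a complex separable Hilbert space $\FH$ with orthonormal basis $\{e_k\}$. Then $z_k:=Z(e_k)=(x_{2k-1}+\mi x_{2k})/\sqrt2$, where the $x_k$ are independent standard real Gaussian variables. We identify a kernel $f\in\FH^{\odot p}\otimes\FH^{\odot q}$ with its coefficients $f(\alpha;\beta)$ on the tensors $e_{\alpha_1}\otimes\dots\otimes e_{\alpha_p}\otimes\overline{e_{\beta_1}}\otimes\dots\otimes\overline{e_{\beta_q}}$. They are symmetric in $\alpha$ and in $\beta$, and norms and inner products of kernels are those of $\ell^2$. In terms of Wick products,
\[
I_{p,q}(f)=\sum_{\alpha,\beta}f(\alpha;\beta)\,{:}\,z_{\alpha_1}\cdots z_{\alpha_p}\overline{z_{\beta_1}}\cdots\overline{z_{\beta_q}}\,{:}\,,\qquad \E[|I_{p,q}(f)|^2]=p!\,q!\,\norm{f}^2 .
\]
The reverse complex conjugate of $f$ is $h(\beta;\alpha)=\overline{f(\alpha;\beta)}$, so that $\overline{I_{p,q}(f)}=I_{q,p}(h)$. The $(i,j)$-th contraction of two kernels is
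\[
f\otimes_{i,j}g\,(\alpha,\alpha';\beta,\beta')=\sum_{\mu,\nu}f(\alpha,\mu;\beta,\nu)\,g(\alpha',\nu;\beta',\mu),
\]
where $\mu$ has length $i$ and $\nu$ has length $j$. Its norm is at most $\norm f\norm g$. Its symmetrization on each side of the semicolon is written $f\tilde\otimes_{i,j}g$.

We identify $\C$ with $\R^2$. The distance $d_W(F,N)$ is the supremum of $|\E[\varphi(F)]-\E[\varphi(N)]|$ over $1$-Lipschitz functions $\varphi:\R^2\to\R$. For random variables, $\norm{\cdot}_r$ is the norm of $L^r(\Omega)$. We need the following facts only for functions of finitely many coordinates $x=(x_1,\dots,x_{2n})$.

\smallskip
\noindent\emph{Integration by parts} \cite[Chapters 1 and 2]{NP12}. Let $L=\Delta-x\cdot\nabla$. The $m$-th real chaos $\cH_m$ consists of the real polynomials $Y$ with $LY=-mY$. These spaces are orthogonal, and $\cH_0\oplus\dots\oplus\cH_m$ is the space of real polynomials of degree at most $m$. Wick products are multilinear, so the real and imaginary parts of $I_{p,q}(f)$ lie in $\cH_{p+q}$. For smooth functions whose derivatives grow at most polynomially,
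\begin{equation}\label{ibp}
\E[U\,LV]=-\E[\nabla U\cdot\nabla V]=\E[V\,LU],\qquad L\varphi(X)=\varphi'(X)LX+\varphi''(X)|\nabla X|^2 .
\end{equation}

\noindent\emph{Hypercontractivity} \cite[Chapter 5]{janson}. A real polynomial $Y$ of degree at most $m$ satisfies
\begin{equation}\label{hyper}
\norm Y_4\leq3^{m/2}\norm Y_2 .
\end{equation}

\noindent\emph{Diagram formula} \cite[Theorem 3.12]{janson}. Given a product of integrals, draw for each factor $I_{p,q}(f)$ a vertex with $p$ plain legs and $q$ barred legs, one for each argument of $f$. A diagram is a pairing of all legs in which every pair, called an edge, consists of a plain leg and a barred leg at different vertices. Its value is found by attaching an index to each edge, multiplying the kernels, and summing over the indices. The expectation of the product is the sum of the values of all diagrams.

\section{Berry-Ess\'een bounds for a complex Wiener-It\^o integral}\label{sec3}

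\subsection{Main result}

For $f\in\FH^{\odot p}\otimes\FH^{\odot q}$ with reverse complex conjugate $h$, and for $g\in\{f,h\}$, put
\[
\cA=\sum_{\substack{0\leq i\leq p,\ 0\leq j\leq q\\ 0<i+j<p+q}}\norm{f\otimes_{i,j}h}^2,\qquad
S(g)=\begin{cases}\displaystyle\sum_{i=0}^p\binom pi^3\innp{f\tilde\otimes_{i,p-i}f,\,g},&p=q,\\ 0,&p\neq q.\end{cases}
\]

\begin{theorem}\label{main}
Let $F=I_{p,q}(f)$ with $l:=p+q\geq2$, $\E[|F|^2]=\sigma^2>0$ and $\E[F^2]=a+\mi b$. Let $N\sim\mathcal N_2(0,C)$, where
$C=\frac12\left[\begin{smallmatrix}\sigma^2+a&b\\ b&\sigma^2-a\end{smallmatrix}\right]$
is the covariance matrix of $F$, with eigenvalues $\lambda_{1},\lambda_2=\frac12(\sigma^2\pm\sqrt{a^2+b^2})$. If $\lambda_2>0$, then
\begin{equation}\label{upper}
d_W(F,N)\leq\sqrt{\frac{\kappa(F)}{2\lambda_2}}\leq\sqrt{\frac{(2l)!}{2\lambda_2}}\,\sqrt{\cA}.
\end{equation}
Whether or not $\lambda_2>0$, with $c_1=10^{-3(l+1)}\min\{\sigma^{-2},\sigma^{-3}\}$,
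\begin{equation}\label{lower}
d_W(F,N)\geq c_1\max\big\{|\E[F^3]|,\,|\E[F^2\overline F]|,\,\kappa(F)\big\}\geq c_1\max\big\{|S(h)|,\,|S(f)|,\,\cA\big\}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Theorem 3.1]{CCL24}, the factor in front of $\sqrt{\kappa(F)}$ is
\[
4\sqrt2\,\Big(\sum_{r=1}^{l-1}\binom{2r}r\Big)^{1/2}\frac{\sqrt{\lambda_1}}{\lambda_2}\geq\frac8{\sqrt{\lambda_2}},
\]
so \eqref{upper} implies the upper bounds stated there. That the factor can be taken independent of $l$ was already known from Nourdin and Rosi\'nski \cite[Theorem 4.3]{NR}.
\end{remark}

\begin{remark}\label{amend}
The bound \eqref{lower} differs in two places from the one printed in the July 2024 version of \cite{CCL24}.
\begin{itemize}
\item[(1)] The first constant is written there as $c_1(a,b,\sigma)$, with $(p,q)$ fixed beforehand. It has to depend on $l$ as well; see Example \ref{ex1}.
\item[(2)] The sums $S(h)$ and $S(f)$ are printed without the weights $\binom pi^3$, although the third-moment formula used in that proof contains them. Nothing changes if $p\neq q$ or $p=q=1$. For $p=q=2$ the unweighted bound is false; see Example \ref{ex2}.
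\end{itemize}
\end{remark}

\subsection{Some estimates and proof of Theorem \ref{main}}

We may assume that $f$ has finitely many nonzero coefficients. Indeed, the truncations of $f$ converge in norm, so their contractions converge, and their integrals converge in $L^4$ by \eqref{hyper}. Hence every quantity in Theorem \ref{main} passes to the limit.

We begin with a real variable $X\in\cH_l$, where $l\geq2$. Put
\[
v=\E[X^2],\qquad\kappa_3=\E[X^3],\qquad\kappa_4=\E[X^4]-3v^2,\qquad T=\frac1l|\nabla X|^2-v,
\]
and let $T_m$ be the projection of $T$ onto $\cH_m$.

\begin{lemma}\label{variance}
We have $T=\sum_{m=1}^{2l-2}T_m$ and
\[
\kappa_3=2\,\E[TX],\qquad \kappa_4=6\sum_{m=1}^{2l-2}\frac{\norm{T_m}_2^2}{2-m/l}\geq3\norm T_2^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{ibp}, $\E[X^{k+1}]=k\,\E[(T+v)X^{k-1}]$. For $k=1,2,3$ this reads $\E[T]=0$, $\kappa_3=2\E[TX]$ and $\kappa_4=3\E[TX^2]$. As $T$ has degree at most $2l-2$, the decomposition follows. Multiplying $L(X^2)=2l(T+v-X^2)$ by $T_m$ and taking expectations gives $(2-m/l)\,\E[T_mX^2]=2\norm{T_m}_2^2$. Divide by $2-m/l$ and sum over $m$.
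\end{proof}

\begin{proposition}\label{key}
Suppose that $v\leq1$, and let $\psi(t)=e^{vt^2/2}\,\E[e^{\mi tX}]$. Then
\begin{equation}\label{expansion}
\Big|\psi(t)-1+\frac{\mi\kappa_3}6t^3-\frac{\kappa_4}{24}t^4\Big|\leq\frac{9^l}{45}\,\kappa_4t^5,\qquad0\leq t\leq1 .
\end{equation}
In particular,
\begin{equation}\label{onevalue}
\max\{|\kappa_3|,\kappa_4\}\leq48\,t^{-4}\,|\psi(t)-1|\qquad\text{for }t=10^{-l}.
\end{equation}
\end{proposition}

\begin{proof}
Let $W_t=\exp(\mi tX+vt^2/2)$. The chain rule in \eqref{ibp} gives
\[
LW_t=-l\big(\mi tX+vt^2+t^2T\big)W_t=-l\big(t\,\partial_tW_t+t^2\,TW_t\big).
\]
For $Y\in\cH_m$ we have $\E[Y\,LW_t]=-m\,\E[YW_t]$, and therefore
\begin{equation}\label{ode}
\frac{\dd}{\dd t}\Big(t^{-m/l}\,\E[YW_t]\Big)=-t^{1-m/l}\,\E[YTW_t],\qquad t>0 .
\end{equation}

First take $Y=T_m$ with $1\leq m\leq2l-2$. As $t\to0$, we have $\E[T_mW_t]=\mi t\,\E[T_mX]+O(t^2)$, and $\E[T_mX]=0$ unless $m=l$. Since $m/l<2$, it follows that $t^{-m/l}\E[T_mW_t]\to\mi\,\E[T_mX]$. Integrating \eqref{ode} from $0$ thus yields
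\[
\E[T_mW_t]=\mi t\,\E[T_mX]-t^2\int_0^1s^{1-m/l}\,\E[T_mTW_{st}]\,\dd s .
\]
Next take $Y=1$ in \eqref{ode}, which gives $\psi'(t)=-t\,\E[TW_t]$. Summing the last display over $m$, we arrive at the exact formula
\begin{equation}\label{exact}
\psi'(t)=-\frac{\mi\kappa_3}2t^2+t^3\int_0^1\E[U_sTW_{st}]\,\dd s,\qquad U_s:=\sum_{m=1}^{2l-2}s^{1-m/l}\,T_m .
\end{equation}

If $W_{st}$ is replaced by $1$, the integral in \eqref{exact} equals $\kappa_4/6$ by Lemma \ref{variance}. To bound the error, note that $|W_r-1|\leq(e^{r^2/2}-1)+|e^{\mi rX}-1|\leq r(1+|X|)$ for $0\leq r\leq1$. Orthogonality and \eqref{hyper} then give
\[
\norm{U_s}_2\leq s^{2/l-1}\norm T_2,\qquad\norm T_4\leq3^{l-1}\norm T_2,\qquad\norm{W_{st}-1}_4\leq2\cdot3^{l/2}\,t .
\]
By H\"older's inequality, Lemma \ref{variance} and $l\leq3^{l/2}$,
\[
\int_0^1\big|\E[U_sT(W_{st}-1)]\big|\,\dd s\leq l\,3^{3l/2-1}\norm T_2^2\,t\leq9^{l-1}\kappa_4t .
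\]
Integrating \eqref{exact} from $\psi(0)=1$ proves \eqref{expansion}.

Finally, let $t=10^{-l}$ and $P=\kappa_4t^4/24-\mi\kappa_3t^3/6$. The right side of \eqref{expansion} is at most $\kappa_4t^4/48=\frac12\RE P$. Hence $|\psi(t)-1|\geq\frac12|P|\geq\frac{t^4}{48}\max\{|\kappa_3|,\kappa_4\}$.
\end{proof}

We now return to $F=I_{p,q}(f)$ and compare its moments with contractions.

\begin{proposition}\label{contraction}
We have
\[
\cA\leq\kappa(F)\leq(2l)!\,\cA,\qquad\E[F^3]=(p!)^3S(h),\qquad\E[F^2\overline F]=(p!)^3S(f).
\]
\end{proposition}

\begin{proof}
Expand $\E[|F|^4]$ into diagrams, with $f$ at the vertices $1,2$ and $h$ at the vertices $3,4$. There are $2l$ legs of each kind, hence at most $(2l)!$ diagrams. A disconnected diagram splits the vertices into two pairs, so these diagrams contribute $2\sigma^4+|\E[F^2]|^2$. Thus $\kappa(F)$ is the sum over the connected diagrams.

In a connected diagram some edge joins $\{1,2\}$ to $\{3,4\}$, say $1$ to $3$. The number $r$ of edges between $1$ and $3$ then satisfies $0<r<l$. Exactly $2(l-r)$ edges leave $\{1,3\}$, so $2$ and $4$ are also joined by $r$ edges. Summing over the indices of these two groups of $r$ edges produces $f\otimes_{i,j}h$ and $f\otimes_{i',j'}h$ with $i+j=i'+j'=r$. Every remaining index occurs once in each of them. By the Cauchy-Schwarz inequality, the value has modulus at most $\norm{f\otimes_{i,j}h}\norm{f\otimes_{i',j'}h}\leq\cA$. Hence $\kappa(F)\leq(2l)!\,\cA$.

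For the opposite bound, let $Q=I_{2p,2q}(f\tilde\otimes_{0,0}f)$. Since $F^2-Q$ has degree less than $2l$, $Q$ is the component of $F^2$ of order $2l$. Bessel's inequality gives
\[
\E[|F|^4]\geq|\E[F^2]|^2+\E[|Q|^2].
\]
Now $\E[|Q|^2]$ is the sum over those diagrams above in which every edge joins $\{1,2\}$ to $\{3,4\}$. In such a diagram, suppose that $i$ plain and $j$ barred legs of vertex $1$ go to $3$. Counting legs at vertex $3$ shows that $i$ plain and $j$ barred legs of vertex $2$ go to $4$. Let $\mu,\nu,\xi,\eta$ collect the indices of the edges $13,24,14,23$. The value is
\[
\sum_{\xi,\eta}\sum_{\mu,\nu}f(\xi,\mu)\overline{f(\eta,\mu)}\,f(\eta,\nu)\overline{f(\xi,\nu)}
=\sum_{\xi,\eta}\Big|\sum_\mu f(\xi,\mu)\overline{f(\eta,\mu)}\Big|^2=\norm{f\otimes_{i,j}h}^2,
\]
where $\mu$ and $\nu$ each fill $i$ plain and $j$ barred arguments of $f$. The diagrams with $i+j\in\{0,l\}$ contribute $2\sigma^4$, and every other pair $(i,j)$ occurs at least once. So $\E[|Q|^2]\geq2\sigma^4+\cA$, and $\kappa(F)\geq\cA$.

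For $\E[F^3]$ and $\E[F^2\overline F]$, the plain and barred legs are equal in number only if $p=q$. Let $p=q$ and expand $\E[F^2\,\overline{I_{p,p}(g)}]$ for $g\in\{h,f\}$. Any two of the three vertices share $p$ edges. If $i$ plain legs of the first vertex go to the second, the value is $\innp{f\tilde\otimes_{i,p-i}f,g}$. The number of such diagrams is $\binom pi^2i!\cdot\binom pi^2(p-i)!\cdot(p!)^2=(p!)^3\binom pi^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{contraction}, only the first inequalities in \eqref{upper} and \eqref{lower} remain. Let $u_\theta=(\cos\theta,\sin\theta)$ and
\[
X_\theta=u_\theta\cdot F=\tfrac12\big(e^{-\mi\theta}F+e^{\mi\theta}\overline F\big)\in\cH_l,
\]
and write $\Av$ for the average over $\theta\in[0,2\pi]$. Expanding the powers of $X_\theta$, we find $\Av\E[X_\theta^4]=\frac38\E[|F|^4]$ and $\Av(\E[X_\theta^2])^2=\frac14\sigma^4+\frac18|\E[F^2]|^2$, and so
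\begin{equation}\label{average}
\kappa(F)=\tfrac83\Av\kappa_4(X_\theta).
\end{equation}
In the same way,
\begin{equation}\label{average3}
\E[F^3]=8\Av\big(e^{3\mi\theta}\kappa_3(X_\theta)\big),\qquad
\E[F^2\overline F]=\tfrac83\Av\big(e^{\mi\theta}\kappa_3(X_\theta)\big).
\end{equation}

\emph{Lower bound.} Suppose first that $\sigma=1$, so that $v=\E[X_\theta^2]\leq1$, and let $t=10^{-l}$. For every real $\phi$, the function $w\mapsto\cos(t\,u_\theta\cdot w-\phi)$ is $t$-Lipschitz on $\R^2$. Since $u_\theta\cdot N\sim\mathcal N(0,v)$, this gives
\[
\big|\E[e^{\mi tX_\theta}]-e^{-vt^2/2}\big|\leq t\,d_W(F,N).
\]
By \eqref{onevalue} and $48\sqrt e<80$, both $|\kappa_3(X_\theta)|$ and $\kappa_4(X_\theta)$ are at most $80\cdot10^{3l}d_W(F,N)$ for every $\theta$. Then \eqref{average} and \eqref{average3} yield
\[
\max\big\{|\E[F^3]|,\,|\E[F^2\overline F]|,\,\kappa(F)\big\}\leq640\cdot10^{3l}\,d_W(F,N).
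\]
For general $\sigma$, apply this to $F/\sigma$ and use $d_W(F,N)=\sigma\,d_W(F/\sigma,N/\sigma)$.

\emph{Upper bound.} Write $F=(F_1,F_2)$, and let $M$ be the symmetric random matrix with entries $M_{jk}=\frac1l\nabla F_j\cdot\nabla F_k-C_{jk}$. The variable $T$ attached to $X_\theta$ is $u_\theta\cdot Mu_\theta$. Diagonalizing $M$ shows that $\Av(u_\theta\cdot Mu_\theta)^2=\frac14\tr(M^2)+\frac18(\tr M)^2$. Lemma \ref{variance} and \eqref{average} therefore give
\begin{equation}\label{Mbound}
\E[\tr(M^2)]\leq\tfrac43\Av\kappa_4(X_\theta)=\tfrac12\kappa(F).
\end{equation}
By mollification, it suffices to consider smooth $1$-Lipschitz test functions $\varphi$ with bounded derivatives of all positive orders. Take $N$ independent of $x$, and set $V_s=F\sin s+N\cos s$. Integration by parts in $x$, by \eqref{ibp}, and in $N$ gives
\begin{align*}
\E[F_j\,\partial_j\varphi(V_s)]&=\sin s\sum_k\E[(M_{jk}+C_{jk})\,\partial_{jk}\varphi(V_s)],\\
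\E[N_j\,\partial_j\varphi(V_s)]&=\cos s\sum_kC_{jk}\,\E[\partial_{jk}\varphi(V_s)].
\end{align*}
Combining these and integrating by parts in $N$ once more, we get
\[
\frac{\dd}{\dd s}\E[\varphi(V_s)]=\sin s\cos s\sum_{j,k}\E[M_{jk}\,\partial_{jk}\varphi(V_s)]=\sin s\;\E\big[\nabla\varphi(V_s)\cdot MC^{-1}N\big].
\]
Integrate over $0\leq s\leq\pi/2$ and use $|\nabla\varphi|\leq1$. With \eqref{Mbound}, we conclude that
\[
d_W(F,N)^2\leq\E\big[|MC^{-1}N|^2\big]=\E[\tr(MC^{-1}M)]\leq\frac{\kappa(F)}{2\lambda_2}.\qedhere
\]
\end{proof}

\section{Application}\label{sec4}

We recover the rate found in \cite[Section 4]{CCL24}. Let $\FH=L^2_\C([0,\infty))$ and $\gamma\in\C$ with $\rho=\RE\gamma>0$. For a complex Ornstein-Uhlenbeck process with drift $\gamma$, started at $0$ and observed on $[0,\tau]$, the normalized numerator in the error of the least squares estimator is
\[
F_\tau=I_{1,1}(f),\qquad f(t;s)=\tau^{-1/2}e^{-\overline\gamma(t-s)}\mathbf 1_{\{0\leq s\leq t\leq\tau\}}.
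\]
Here $\E[F_\tau^2]=0$ and $\sigma^2=\norm f^2\to1/(2\rho)$ as $\tau\to\infty$. Let $K$ be the integral operator with kernel $f$. Its operator norm is at most $1/(\rho\sqrt\tau)$ by Young's inequality. The two contractions in $\cA$ are the kernels of $KK^*$ and $K^*K$, and both contractions in $S(f)$ equal the kernel $\tau^{-1/2}(t-s)f(t;s)$ of $K^2$. Hence
\[
\cA\leq\frac{2\sigma^2}{\rho^2\tau},\qquad S(f)=\frac2{\tau^{3/2}}\int_0^\tau(\tau-u)\,u\,e^{-2\rho u}\,\dd u\sim\frac1{2\rho^2\sqrt\tau}.
\]
By Theorem \ref{main}, the Wasserstein distance from $F_\tau$ to the centered Gaussian law of the same covariance is of exact order $\tau^{-1/2}$ as $\tau\to\infty$.

\section{Two examples on the form of the lower bound}\label{sec5}

These examples justify Remark \ref{amend}. They are not used in the proof of Theorem \ref{main}.

\begin{example}\label{ex1}
Let $F=z_1^l/\sqrt{l!}$, an integral of order $(l,0)$. Then $\sigma=1$, $a=b=0$ and $d_W(F,N)\leq\E|F|+\E|N|\leq2$, whereas $\kappa(F)=\binom{2l}l-2$ is unbounded in $l$. So the first inequality in \eqref{lower} cannot hold with a positive constant depending only on $(a,b,\sigma)$.
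\end{example}

\begin{example}\label{ex2}
Let $G=I_{2,2}(g)$, where
\[
g=\sum_{j,k=1}^3R_{jk}\,e_j^{\otimes2}\otimes\overline{e_k}^{\otimes2},\qquad
R=\begin{pmatrix}1&1&1\\1&0&-11/6\\1&-11/6&0\end{pmatrix}.
\]
The kernel $g$ is its own reverse complex conjugate, so $G$ is real. For $i=0,1,2$, the inner product $\innp{g\tilde\otimes_{i,2-i}g,g}$ equals, respectively,
\[
\tr(R^3)=-4,\qquad\sum_jR_{jj}^3=1,\qquad\tr(R^3)=-4 .
\]
With the weights $1,8,1$ these numbers add up to $0$, so $\E[G^3]=0$ by Proposition \ref{contraction}. Without the weights they add up to $-7$.

Take copies $G_k,G_k'$ of $G$ built on disjoint triples of basis vectors, and put
\[
F_n=I_{2,2}(f_n)=\frac1{\sqrt n}\sum_{k=1}^n(G_k+\mi G_k').
\]
Then $a=b=0$ and $\sigma^2=2\E[G^2]$ for all $n$. With $h_n$ the reverse complex conjugate of $f_n$,
\[
\E[F_n^3]=\E[F_n^2\overline{F_n}]=0,\qquad\kappa(F_n)=\frac{2\kappa_4(G)}n,\qquad
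\Big|\sum_{i=0}^2\innp{f_n\tilde\otimes_{i,2-i}f_n,h_n}\Big|=\frac{7\sqrt2}{\sqrt n}.
\]
Thus no constant multiple of the maximum of the moments in \eqref{lower} dominates the unweighted sum.

Neither does a constant multiple of $d_W(F_n,N)$. By Esseen's mean central limit theorem \cite{Esseen} (see also \cite[Section 1]{Goldstein}), normalized sums of $n$ independent copies of a centered non-lattice variable in $L^3$ with zero third moment are at Wasserstein distance $o(n^{-1/2})$ from their Gaussian limit. This applies to $G$, which is a non-constant polynomial in Gaussian variables and so has no atoms. As $\RE F_n$ and $\IM F_n$ are independent, $d_W(F_n,N)=o(n^{-1/2})$.
\end{example}

\end{document}
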